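# CONDITIONAL HARDNESS OF APPROXIMATING MOMENT BOUNDS FOR LINEAR RECOURSE, WITH THE OPTIMAL EXPONENT FOR SECOND MOMENTS

Claude

*Autonomous unpublished manuscript*

> Let $Q$ be the value of a linear program whose right-hand side is a linear function of $N$ random variables. We study the largest expectation of $Q$ consistent with given moments. Unless $k$-Clique has a randomized fixed-parameter algorithm, no method running in time polynomial in the size of the program approximates the mean–covariance bound within a factor $N^{1/4}/\ln N$. The exponent $1/4$ cannot be raised. For the first moment bound on a cube, the factor is $N^{1/3}/\ln N$ under the same assumption, and $N^{2/5-\varepsilon}$ under the randomized exponential time hypothesis. The hardness persists when the marginal laws of any fixed order are prescribed to be those of independent signs.

**1. Introduction: The cost of a moment bound.** Consider the recourse function

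$$Q(\xi)=\min\{q\cdot y:\ Wy=B\xi,\ y\in R^s_+\},\qquad \xi\in R^N, \tag{1.1}$$

whose data are rational and whose value is finite for all $\xi$. Let $\mathscr P$ be a class of probability measures with mean zero, described by a support and by constraints on generalized moments $\int v_i\,dP$. The generalized moment problem asks for

$$V(Q)=\sup_{P\in\mathscr P}\int Q(\xi)\,P(d\xi). \tag{1.2}$$

The basic classes, all with $E\xi=0$, are

$$\mathscr P_{\rm box}:\ |\xi_i|\le1,\qquad \mathscr P_{\rm var}:\ E\xi_i^2\le 1,\qquad \mathscr P_{\rm cov}:\ E\xi\xi^T=I.$$

Birge and Wets [5] use such problems to bound an expected recourse cost that is too hard to integrate. They express the first moment bound through the extreme points and directions of the support. They then show that second moments can improve it substantially, and approximate these by piecewise linear constraints in order to stay within linear programming. On a cube, their programs have exponentially many columns. This leaves the question of how close any efficient method can come to (1.2).

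An algorithm *approximates $V$ within $\rho$* if it returns, with probability at least $2/3$, a number in $[V(Q),\rho V(Q)]$. Polynomial time will mean polynomial in the encoding length of $(q,W,B)$. Jensen's bound is $Q(0)=0$, so $V(Q)$ is the whole gap between the upper and lower bounds. Since $Q$ is positively homogeneous, a factor $\rho$ has the same effect as multiplying every random variable by $\rho$. Hardness for (1.1) also applies to any larger family of recourse functions.

Second moment bounds are tractable for special functions, such as maxima of explicitly listed affine functions [11]; see the surveys [17], [20]. Bertsimas, Doan, Natarajan and Teo [4] proved that exact computation is NP-hard for a random right-hand side. For the related maximization of quadratics and norms over polytopes, constant and subpolynomial factors were excluded in [3], [8]. A nearly logarithmic factor was excluded for two-stage robust covering in [14]. Lower bounds of order $\sqrt{N/\ln N}$ are known for the radius of a body given by an oracle [9], but they say nothing about an algorithm that can read $W$. We know of no earlier hardness result for (1.2) by a fixed power of $N$.

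We use two standard hypotheses.

**(H1)** No randomized algorithm decides whether a graph on $n$ vertices has a clique of size $k$ in time $g(k)n^{C}$, with $g$ computable and $C$ a constant.

**(H2)** No randomized algorithm decides 3-SAT on $n$ variables in time $2^{o(n)}$.

These are the randomized forms of FPT $\ne$ W[1] and of the exponential time hypothesis [15]. The second implies the first [10].

Our results apply to more than the three classes above. Fix an integer $\kappa\ge2$ and a law $F$ on $R$ that has mean zero and is not a point mass. Suppose that a class $\mathscr P$ of mean zero laws is specified for each $N$. We say that it has *finite order* if it contains every law whose $\kappa$-dimensional marginals are those of $F^N$. This holds whenever the prescribed support is a product set, $F^N$ is feasible, and each $v_i$ involves at most $\kappa$ coordinates. The class has *bounded variance* if $E\xi_i^2\le b^2$ for all its members, and *bounded support* if $|\xi_i|\le b$, with $b$ independent of $N$.

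For every class of finite order, we exclude polynomial-time approximation within

- $N^{1/4}/\ln N$, for bounded variance, under (H1) (Theorem 3.1);
- $N^{1/3}/\ln N$, for bounded support, under (H1) (Theorem 4.1);
- $N^{2/5-\varepsilon}$, for bounded support, under (H2) (Theorem 4.4).

In § 5 we check that the exponent $1/4$ is attained for $\mathscr P_{\rm var}$ and $\mathscr P_{\rm cov}$, up to a factor $O((\ln 2s)^{1/4})$. For $\mathscr P_{\rm box}$ we do not determine the exponent, which lies between $2/5$ and $1/2$. The factors are measured in the number of random variables. The sizes of our hard programs are not bounded by one fixed polynomial in $N$.

The main tool is a linear relaxation of Sherali–Adams type [21], supplemented by a distribution on fingerprints of the entire solution. Fingerprinting protocols were used for hardness of approximation in [1], [16], and linear encodings of cliques in [19]. Dinur and Manurangsi [13] obtained nearly optimal hardness for constraint satisfaction in terms of the number of variables, allowing large alphabets. That is the nearest precedent for the form of our results.

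Throughout, $|x|$ is the Euclidean norm and $\|x\|_p=(N^{-1}\sum_i|x_i|^p)^{1/p}$. The letters $c,C$ denote positive constants that may depend on $F,\kappa,b$.

**2. A linear relaxation.** We first pass from polytopes to moment problems. Let $\mathscr K=\{\mu\ge0:A\mu=a\}$, where $A\mu=0$ and $\mu\ge0$ imply $\mu=0$. For a linear map $\pi$ into $R^N$, put

$$R_p=\max_{\mu\in\mathscr K}\|\pi(\mu)\|_p ,$$

with $R_p=0$ if $\mathscr K$ is empty. Let $\Gamma$ be a list of $O(N^\kappa)$ sign vectors whose uniform distribution has $\kappa$-wise independent, unbiased coordinates [2]. Writing $\circ$ for the coordinatewise product, define

$$Q(\xi)=\max\Big\{\frac1N\sum_{\sigma\in\Gamma}(\sigma\circ\pi(\mu_\sigma))\cdot\xi:\ A\mu_\sigma=t_\sigma a,\ \mu_\sigma\ge0,\ t_\sigma\ge0,\ \sum_\sigma t_\sigma\le1\Big\}. \tag{2.1}$$

By duality, $Q$ has the form (1.1), with data of polynomial size. Hölder's inequality gives $Q(\xi)\le R_2\|\xi\|_2$ and $Q(\xi)\le R_1\|\xi\|_\infty$.

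For a lower bound, take $\mu$ attaining $R_1$, and a sign vector $x$ with $x_i\pi_i(\mu)=|\pi_i(\mu)|$. If $\sigma$ is uniform on $\Gamma$, then $\zeta=\sigma\circ x$ has $\kappa$-wise independent signs and $Q(\zeta)\ge R_1$. Given $\zeta$, draw the $\xi_i$ independently, from the upper half of the quantile range of $F$ if $\zeta_i=1$ and from the lower half otherwise. The $\kappa$-dimensional marginals of $\xi$ are those of $F^N$, and $E(\xi\mid\zeta)=c\zeta$ with $c>0$. Jensen's inequality gives $EQ(\xi)\ge cR_1$. This proves the following.

LEMMA 2.1. *Let $\mathscr P$ have finite order and let $Q$ be given by (2.1). Then $V(Q)\ge cR_1$. If $\mathscr P$ has bounded variance, then $V(Q)\le CR_2$. If it has bounded support, then $V(Q)\le CR_1$.*

We now construct $\mathscr K$. Let $\mathbb F$ be a prime field, and write $\mathrm{Hom}(S,\mathbb F^d)$ for the linear maps from a subspace $S\subset\mathbb F^k$ to $\mathbb F^d$. A *system* is a list of constraints $(S,C_S)$, with $\dim S\le3$ and $C_S\subset\mathrm{Hom}(S,\mathbb F^d)$. A *solution* is a linear map $w:\mathbb F^k\to\mathbb F^d$ such that $w|_S\in C_S$ for every constraint. Such a map is just a list of $k$ elements $w(e_1),\dots,w(e_k)$ of $\mathbb F^d$. Thus systems express both of our source problems.

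- For Clique, label the vertices by distinct elements of $\mathbb F^d$, where $d=\lceil\log_{|\mathbb F|}n\rceil$. Require each pair $w(e_i),w(e_j)$, $i\ne j$, to be an edge.
- For 3-SAT, divide the variables into $k$ groups of at most $d=\lceil n/k\rceil$. Require $w(e_i)\in\{0,1\}^d$, and impose each clause on the groups that it involves.

Fix $3\le r\le k$ and $0<\tau<1$. Let $e$ be the least integer with

$$|\mathbb F|^e\ge|\mathbb F|^{k^2}\tau^{-k-1}. \tag{2.2}$$

Let $H$ range over the $e\times d$ Toeplitz matrices over $\mathbb F$. For $y\ne0$ and uniform $H$, the vector $Hy$ is uniform on $\mathbb F^e$.

A point of $\mathscr K$ consists of a probability vector $\mu_S$ on $\mathrm{Hom}(S,\mathbb F^d)$ for each subspace $S$ of dimension at most $r$, and a probability vector $\nu_H$ on $\mathrm{Hom}(\mathbb F^k,\mathbb F^e)$ for each $H$. They must satisfy three sets of linear equations:

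(i) if $X\subset S$ and $z$ has law $\mu_S$, then $z|_X$ has law $\mu_X$;

(ii) $\mu_S(C_S)=1$ for each constraint;

(iii) if $z$ has law $\mu_S$ and $\theta$ has law $\nu_H$, then $Hz$ and $\theta|_S$ have the same law.

There are at most $|\mathbb F|^{kr}$ subspaces and $|\mathbb F|^{d+e}$ matrices. Hence $\mathscr K$ can be written down in time polynomial in the size of the system and in

$$|\mathbb F|^{dr+ek}. \tag{2.3}$$

A solution $w$ gives a point of $\mathscr K$, made of point masses at $w|_S$ and $Hw$.

Suppose instead that there is no solution, and fix any point of $\mathscr K$. Call $z\in\mathrm{Hom}(X,\mathbb F^d)$ *heavy* if $\mu_X(z)\ge\tau$, and *light* otherwise. By (i), restrictions of heavy maps are heavy. For $v\ne0$, call the pair $(v,y)$ heavy if the map $v\mapsto y$ on the line through $v$ is heavy. There are at most $|\mathbb F|^k/\tau$ heavy pairs.

Any $k$ heavy pairs whose first components form a basis determine a linear map $w$, which we call a *candidate*. There are at most $(|\mathbb F|^k/\tau)^k$ candidates. Each violates some constraint $(S,C_S)$, and (iii) gives

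$$\nu_H(Hw)\le\mu_S\{z:\ Hz=Hw|_S\}.$$

By (ii), every $z$ in the support of $\mu_S$ differs from $w|_S$. The average of the right side over $H$ is therefore at most $|\mathbb F|^{-e}$. By (2.2), we can fix $H$ so that the fingerprints $Hw$ of all candidates have total $\nu_H$-mass at most $\tau$.

Draw $\theta$ from this $\nu_H$, and set

$$Z=\mathrm{span}\{v:\ \text{some heavy pair }(v,y)\text{ has }Hy=\theta(v)\}.$$

If $Z=\mathbb F^k$, a basis can be chosen from the spanning set, and $\theta$ is the fingerprint of the resulting candidate. This has probability at most $\tau$. Finally, for any $S$, condition (iii) allows us to couple $z\sim\mu_S$ with $\theta$ so that $Hz=\theta|_S$. If $X\subset S$ and $z|_X$ is heavy, then $X\subset Z$. We record the conclusion.

THEOREM 2.2. *Suppose the system has no solution. For each point of $\mathscr K$ there is a random subspace $Z\subset\mathbb F^k$, with $\Pr(Z=\mathbb F^k)\le\tau$, that has the following property. For every $S$ of dimension at most $r$, it can be coupled with $z\sim\mu_S$ so that, for all subspaces $X\subset S$,*

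$$z|_X\ \text{heavy}\quad\Longrightarrow\quad X\subset Z .$$

The law of $Z$ does not depend on $S$. The local distributions need not come from a global one, but a single random subspace controls where all of them can be concentrated.

**3. Second moment constraints.** Take a Clique instance with $k\ge3$. We may assume that $n$ exceeds any given computable function of $k$, since smaller instances can be solved by enumeration. Choose a prime $M$ with $n^{1/k^3}\le M\le2n^{1/k^3}$, and take

$$|\mathbb F|=M,\qquad r=3,\qquad \tau=M^{-2}.$$

Then $e=k^2+2k+2$, and (2.3) is at most $n^C$ with $C$ independent of $k$. Put $T=M^d$ and $\ell=\ln T\le(k^3+1)\ln M$.

For $a\in\mathbb F$ let $v_a=(1,a,\dots,a^{k-1})$. We regard the probability vector attached to the line through $v_a$ as a vector $\mu_a\in R^T$, indexed by the value at $v_a$. Let $\eta_a$ be its mass on heavy values. Any $k$ of the $v_a$ are linearly independent, so a proper subspace contains at most $k-1$ of them. If there is no clique, Theorem 2.2 yields

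$$\sum_a\eta_a\le\sum_a\Pr(v_a\in Z)\le k-1+M\tau\le k. \tag{3.1}$$

Separating the heavy and light values also gives

$$|\mu_a|\le\eta_a+\sqrt\tau=\eta_a+1/M. \tag{3.2}$$

The vectors $\mu_a$ have too many coordinates, so we compress them. Let $G$ be a $D\times T$ matrix of independent random signs. With probability at least $0.99$, every nonempty set $I$ of columns satisfies

$$\|G_I\|_{\rm op}\le C\Big(\sqrt D+\sqrt{|I|\,(1+\ln(T/|I|))}\Big). \tag{3.3}$$

This follows from [23, Theorem 4.4.5] and a union bound.

Suppose $\ell\le D\le T$, and put $j=\lceil D/\ell\rceil$. By (3.3), any $j$ columns have operator norm at most $C\sqrt D$. Sort the entries of a probability vector $p$ in decreasing order, and divide them into groups of $j$. The Euclidean norm of each group after the first is at most $j^{-1/2}$ times the mass of the preceding group. Hence, for all probability vectors at once,

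$$D^{-1/2}|Gp|\le C\big(|p|+\sqrt{\ell/D}\big). \tag{3.4}$$

Define

$$\pi(\mu)=(G\mu_a)_{a\in\mathbb F}\in R^{N},\qquad N=MD, \tag{3.5}$$

and take $D=M$. If there is a clique, its point in $\mathscr K$ is mapped to a sign vector, so $R_1\ge1$. If there is none, (3.1), (3.2) and (3.4) give

$$R_2^2\le\max_{\mu\in\mathscr K}\frac CM\sum_a\Big(\eta_a+\frac\ell M\Big)\le\frac{C(k+\ell)}M\le\frac{Ck^3\ln N}{\sqrt N}. \tag{3.6}$$

By Lemma 2.1, the values of $V(Q)$ in the two cases are separated by known thresholds whose ratio is at least

$$c\,k^{-3/2}N^{1/4}/\sqrt{\ln N}.$$

Once $n$ is large in terms of $k$, this exceeds any fixed multiple of $N^{1/4}/\ln N$. The construction takes time $n^{C}$. An approximation within that factor, repeated to reduce its error probability, would contradict (H1). We obtain

THEOREM 3.1. *Assume* (H1). *If $\mathscr P$ has finite order and bounded variance, no randomized polynomial-time algorithm approximates $V$ within $N^{1/4}/\ln N$ for all large $N$. In particular this holds for $\mathscr P_{\rm var}$ and $\mathscr P_{\rm cov}$.*

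Birge and Wets allow a general polyhedral support. When that support is part of the input, the gap can be squared.

COROLLARY 3.2. *Assume* (H1). *Let $\Xi=-\Xi\subset R^N$ be a polytope given as the projection of a system of linear inequalities. The largest expectation of (1.1) over mean zero laws on $\Xi$ cannot be approximated in randomized polynomial time within $N^{1/2}/\ln^2N$ for all large $N$.*

PROOF. Let $\Xi$ be the convex hull of $0$ and $\pm\pi(\mathscr K)$, described as in (2.1). Take $Q(\xi)=N^{-1}\max_{x\in\Xi}x\cdot\xi$. Then $Q\le R_2^2$ on $\Xi$, with equality at a longest vector of $\Xi$ and at its negative. The moment bound is therefore $R_2^2$. It is at least $1$ if there is a clique, and satisfies (3.6) otherwise. ∎

**4. First moment constraints.** For bounded support, the relevant quantity is $R_1$. Use (3.5) with $D=M^2$, so that $N=M^3$. A clique again gives $R_1\ge1$. Without a clique, (3.1), (3.2) and (3.4) give

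$$R_1\le\max_{\mu\in\mathscr K}\frac CM\sum_a\Big(\eta_a+\frac{\sqrt\ell}M\Big)\le\frac{Ck^{3/2}\sqrt{\ln N}}{N^{1/3}}.$$

Lemma 2.1 and the argument of § 3 now prove

THEOREM 4.1. *Assume* (H1). *If $\mathscr P$ has finite order and bounded support, no randomized polynomial-time algorithm approximates $V$ within $N^{1/3}/\ln N$ for all large $N$.*

In this construction one concentrated distribution among the $M$ already contributes $1/M$ to $R_1$. To do better, we arrange that its contribution is almost cancelled by the others. About $M$ local distributions will then give a gap of about $M^2$ in dimension $M^5$.

The cancellation comes from the next lemma. On a product probability space, let $E_j$ denote integration in the $j$th argument. The last step of the proof adds independent copies with random signs, as in Stein [22].

LEMMA 4.2. *Fix a positive integer $h$. For all large $m$ there are a finite probability space $\Omega$ and a function $f=f_1+\dots+f_m$ on $\Omega^m$ such that*

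(a) *$f_j$ does not depend on its $j$th argument, and $Ef_j^2\le1$;*

(b) *$E|E_jf|\le m^{-2h}$ for every $j$;*

(c) *$c_h\le E|f|\le1$, where $c_h>0$ depends only on $h$.*

*The $f_j$ have rational values. They can be evaluated, and $\Omega$ can be sampled, in expected time $m^{O(m)}$.*

PROOF. Put $J=m^{m-4h}$. The $j$th argument consists of independent bits $\beta_{ji},\beta'_{ji}$, $i\le J$, each with mean $1/m$. Let

$$\phi=\frac{m^{2h}}2\sum_{i=1}^J\Big(\prod_j\beta_{ji}-\prod_j\beta'_{ji}\Big).$$

Each product has mean $m^{-m}$, so $E\phi^2\le1$ and $E|\phi|\le m^{-2h}$. Define

$$f_j=E_j\prod_{j'<j}(I-E_{j'})\phi,\qquad\text{so that}\qquad f=\phi-\prod_{j}(I-E_j)\phi .$$

The $E_j$ are commuting orthogonal projections. This gives (a) and the upper bound in (c). Since $E_jf=E_j\phi$, we also have (b).

For the lower bound, write $f=\frac12\sum_i(Y_i-Y_i')$, where the $Y_i,Y'_i$ are independent copies of

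$$Y=m^{2h}\Big(\prod_j\beta_j-\prod_j(\beta_j-1/m)\Big).$$

Exactly $2h$ of the bits $\beta_j$ vanish with probability

$$\binom m{2h}(1-1/m)^{2h}m^{2h-m}=\frac{1+o(1)}{(2h)!\,J}.$$

On this event $|Y|=(1-1/m)^{m-2h}\ge1/3$. On the other hand, $Y$ is an orthogonal projection of $m^{2h}\prod_j\beta_j$, so $EY^2\le1/J$ and $\Pr(|Y|>1/6)\to0$. Thus $\max_i|Y_i-Y'_i|\ge1/6$ with probability bounded below in terms of $h$.

Given their absolute values, these differences have independent unbiased signs. Hence $2E|f|\ge E\max_i|Y_i-Y_i'|$, which proves (c). The computational statement follows by expanding each $f_j$ into $2J$ products. ∎

Now take a 3-SAT instance on $n$ variables. Fix $h\ge6$, and set

$$m=\lfloor\sqrt{\ln n}\rfloor,\quad t=\lceil\ln n/\ln m\rceil,\quad k_0=m^3,\quad k=k_0^{\,m},\quad r=tk/k_0,\quad\tau=n^{-4h}.$$

Choose a prime field with $m^h\le|\mathbb F|\le2m^h$. As $n\to\infty$,

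$$m^t=n^{1+o(1)},\qquad M:=|\mathbb F|^t=n^{h+o(1)},$$

while $2^t$, $m^m$, $k$ and $e$ are $n^{o(1)}$. Also $dr\ln|\mathbb F|=O(n\ln m/m)=o(n)$. By (2.3), the polytope $\mathscr K$ has a description of size $2^{o(n)}$.

Identify $\mathbb F^k$ with the $m$th tensor power of $\mathbb F^{k_0}$, and put $v(a)=(1,a,\dots,a^{k_0-1})$. We use two kinds of subspaces.

- For $a\in\mathbb F$, the space $S_j(a)$ is spanned by the product tensors whose $j$th factor is $v(a)$. Its dimension is $k/k_0$.
- For $\mathbf a\in\mathbb F^m$, the space $X_j(\mathbf a)$ consists of the product tensors whose $i$th factor is $v(a_i)$ for every $i\ne j$. Its dimension is $k_0$.

They satisfy

$$X_j(\mathbf a)\subset S_i(a_i)\qquad(i\ne j). \tag{4.1}$$

LEMMA 4.3. *If $Z$ is a proper subspace of $\mathbb F^k$ and $\mathbf a$ is uniform on $\mathbb F^m$, then*

$$\Pr\{X_j(\mathbf a)\subset Z\text{ for all }j\}\le(mk_0/|\mathbb F|)^2\le m^{8-2h}.$$

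PROOF. Apply a nonzero functional that vanishes on $Z$ to $v(x_1)\otimes\dots\otimes v(x_m)$. This gives a nonzero polynomial $p$ of degree less than $k_0$ in each variable. On the event in question, substituting any $m-1$ coordinates of $\mathbf a$ makes $p$ the zero polynomial.

Substitute $a_1,a_2,\dots$ in order, and let $j$ be the first index at which the polynomial becomes zero. Given $a_1,\dots,a_{j-1}$, a nonzero polynomial $p'$ in $x_j,\dots,x_m$ remains, and two things must happen. Substituting $a_j$ must make it zero, which has probability at most $k_0/|\mathbb F|$. Substituting $a_{j+1},\dots,a_m$ must also make it zero. By the Schwartz–Zippel bound, applied to a nonzero coefficient of a power of $x_j$, this has probability at most $mk_0/|\mathbb F|$. The two events are conditionally independent. Summing over $j$ finishes the proof. ∎

We next define one random linear function on $\mathscr K$. Draw $\mathbf a_1,\dots,\mathbf a_t$ independently and uniformly from $\mathbb F^m$, and write $X_{lj}=X_j(\mathbf a_l)$. For each $(l,j)$, draw a table

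$$\chi_{lj}:\mathrm{Hom}(X_{lj},\mathbb F^d)\to\Omega,$$

with all entries of all tables independent. Let $\omega$ denote these choices. The space $U=\sum_{l,j}X_{lj}$ has dimension at most $tmk_0\le r$. Put

$$\Phi_\omega(z)=\prod_{l=1}^tf\big(\chi_{l1}(z|_{X_{l1}}),\dots,\chi_{lm}(z|_{X_{lm}})\big),\qquad \pi_\omega(\mu)=\sum_z\mu_U(z)\Phi_\omega(z).$$

If $\mu$ comes from a satisfying assignment, Lemma 4.2(c) gives

$$E_\omega|\pi_\omega(\mu)|\ge c_h^{\,t}=n^{-o(1)}. \tag{4.2}$$

Suppose that the formula is unsatisfiable. Fix $\mu\in\mathscr K$ and, for the moment, the $\mathbf a_l$. Let $\hat\pi$ be the conditional expectation of $\pi_\omega(\mu)$ given the table entries at heavy arguments. Under this conditioning, $\Phi_\omega(z)$ and $\Phi_\omega(z')$ are independent unless $z$ and $z'$ have the same light restriction to some $X_{lj}$. For independent $z,z'\sim\mu_U$, that has probability at most $tm\tau$. Since $E\Phi_\omega(z)^2\le(E\phi^2)^t\le1$,

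$$E(\pi_\omega(\mu)-\hat\pi)^2\le tm\tau. \tag{4.3}$$

In the conditional expectation of $\Phi_\omega(z)$, each factor $f$ is integrated over its light arguments. Different factors use independent tables. Lemma 4.2(b),(c) therefore gives

$$E|\hat\pi|\le E_{z\sim\mu_U}\prod_{l=1}^t\max\big\{m^{-2h},\ \mathbf 1(z|_{X_{lj}}\text{ is heavy for all }j)\big\}.$$

By Theorem 2.2, we can replace the indicator by $\mathbf 1(X_{lj}\subset Z\text{ for all }j)$, and the expectation by one over $Z$. The law of $Z$ does not depend on the $\mathbf a_l$. We may thus average over them with $Z$ fixed and apply Lemma 4.3. With (4.3), this yields, for every $\mu\in\mathscr K$,

$$E_\omega|\pi_\omega(\mu)|\le(2m^{8-2h})^t+\tau+\sqrt{tm\tau}\le n^{8-2h+o(1)}. \tag{4.4}$$

It remains to replace the average over $\omega$ by few coordinates, uniformly on $\mathscr K$. This step applies whether or not the formula is satisfiable.

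Expand each factor of $\Phi_\omega$ as $f_1+\dots+f_m$, and index the resulting terms by $\mathbf j\in\{1,\dots,m\}^t$. By Lemma 4.2(a) and (4.1), term $\mathbf j$ depends only on restrictions to subspaces of

$$S(\mathbf j,\mathbf b)=\sum_{l=1}^tS_{j_l}(b_l),\qquad\text{where } b_l=(\mathbf a_l)_{j_l}.$$

This space has dimension at most $r$. By condition (i), we may compute the expectation of the term using its probability vector. Consequently,

$$\pi_\omega(\mu)=\sum_{\mathbf j}\sum_{\mathbf b\in\mathbb F^t}\sum_z\mu_{S(\mathbf j,\mathbf b)}(z)\,u_{\mathbf j\mathbf bz}(\omega),\qquad Eu_{\mathbf j\mathbf bz}^2\le1/M. \tag{4.5}$$

Here $u_{\mathbf j\mathbf bz}$ is term $\mathbf j$ evaluated at $z$, multiplied by the indicator that $(\mathbf a_l)_{j_l}=b_l$ for all $l$. That event has probability $1/M$. There are $m^tM$ pairs $(\mathbf j,\mathbf b)$, and for large $n$ at most $2^n$ values of $z$ for each.

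Replace each coefficient $u$ by $\bar u=u\,\mathbf 1(|u|\le n^{2h})$, and call the resulting function $\bar\pi_\omega$. Since $E|u-\bar u|\le n^{-2h}/M$,

$$E|\pi_\omega(\mu)-\bar\pi_\omega(\mu)|\le m^tn^{-2h}\qquad(\mu\in\mathscr K). \tag{4.6}$$

Take $N=n^{5h}$ independent samples $\omega_i$, and define $\pi(\mu)=(\bar\pi_{\omega_i}(\mu))_{i\le N}$. As in the sampling arguments of [7], we must preserve an $L_1$ norm on a whole set. Let

$$\Delta=\sup_{\mu\in\mathscr K}\big|\,\|\pi(\mu)\|_1-E_\omega|\bar\pi_\omega(\mu)|\,\big| .$$

Symmetrization and the contraction principle [18, Theorem 4.12] give, for independent signs $\epsilon_i$,

$$E\Delta\le4E\sup_\mu\Big|\frac1N\sum_i\epsilon_i\bar\pi_{\omega_i}(\mu)\Big|\le4\sum_{\mathbf j,\mathbf b}E\max_z\Big|\frac1N\sum_i\epsilon_i\bar u_{\mathbf j\mathbf bz}(\omega_i)\Big|.$$

The summands have variance at most $1/M$ and absolute value at most $n^{2h}$. Bernstein's inequality, in its form for maxima [6, Chapter 2], yields

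$$E\Delta\le Cm^tM\Big(\sqrt{\frac n{MN}}+\frac{n^{2h+1}}N\Big)\le n^{2-2h+o(1)}.$$

Thus $\Delta\le n^{3-2h}$ with probability $1-o(1)$. On this event, (4.2), (4.4) and (4.6) show that, for large $n$,

$$R_1\ge n^{-1}\ \text{ if the formula is satisfiable},\qquad R_1\le n^{9-2h}\ \text{ otherwise}.$$

The ratio is $n^{2h-10}=N^{2/5-2/h}$. The tables, the map $\pi$ and the program (2.1) can all be produced in time $2^{o(n)}$. A polynomial-time algorithm applied to that program also runs in time $2^{o(n)}$. Taking $h>2/\varepsilon$ and using Lemma 2.1, we arrive at

THEOREM 4.4. *Assume* (H2), *and let $\varepsilon>0$. If $\mathscr P$ has finite order and bounded support, no randomized polynomial-time algorithm approximates $V$ within $N^{2/5-\varepsilon}$ for all large $N$. In particular this holds for the first moment bound of* [5] *on a cube, with the mean at its center.*

**5. Applications in stochastic programming.** The theorems allow any number of constraints of a fixed order. Prescribing the marginal laws exactly, together with all joint laws of $\kappa$ coordinates, does not remove the difficulty. The same instances also limit robust evaluation and the choice of a first-stage decision.

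COROLLARY 5.1. (a) *Under their respective hypotheses, the factors in Theorems 4.1 and 4.4 are also excluded for the worst-case cost $\max\{Q(\xi):\xi\in[-1,1]^N\}$.*

(b) *In the setting of Theorem 3.1, 4.1 or 4.4, let $\rho$ be the excluded factor. No randomized polynomial-time algorithm finds, for all large $N$ and all rational $a>0$, a decision whose cost is within $\sqrt\rho$ of optimal for*

$$\min_{0\le x\le1}\ a(1-x)+\sup_{P\in\mathscr P}\int Q(x\xi)\,P(d\xi).$$

PROOF. For (2.1), the maximum in (a) equals $R_1$.

In (b), the objective is $a(1-x)+xV(Q)$. Each reduction supplies known numbers $\alpha,\beta$ with $\beta/\alpha\ge36\rho$, and it is hard to distinguish $V\le\alpha$ from $V\ge\beta$. Choose $a$ between $3\sqrt\rho\,\alpha$ and $\beta/(3\sqrt\rho)$. In the first case, a decision of the required quality has $a(1-x)\le\sqrt\rho\,\alpha$, so $x\ge2/3$. In the second, it has $x\beta\le\sqrt\rho\,a$, so $x\le1/3$. ∎

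We finish by locating these exponents against what can be computed. Write $Q(\xi)=\max_{\pi\in K}\pi\cdot\xi$, where $K=\{B^T\lambda:W^T\lambda\le q\}$. Subtracting a linear function from $Q$ does not change $V$. We may therefore assume $q\ge0$, so that $0\in K$ and $Q\ge0$. Let $R=\max_{\pi\in K}|\pi|$.

For a vector $\epsilon$ of independent signs, Khintchine's inequality gives $EQ(\epsilon)\ge cR$. For each of the three basic classes, $EQ(\epsilon)\le V\le\sqrt N R$. Since $0\le Q(\epsilon)\le\sqrt N R$, sampling approximates $V$ within $O(\sqrt N)$.

For second moments one can do better by using the sampled recourse solutions, and not just their values. The argument is related to the method of searching for a sparse vector one coordinate at a time [12]. We include it to show that Theorem 3.1 has the right exponent, and claim no priority for it.

PROPOSITION 5.2. *For $\mathscr P_{\rm var}$ and $\mathscr P_{\rm cov}$, and for $Q$ of the form (1.1), the bound $V$ can be approximated in randomized polynomial time within $O((N\ln2s)^{1/4})$.*

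PROOF. We first approximate $R$. Draw $T/2$ sign vectors and add their negatives, obtaining $\xi_1,\dots,\xi_T$. Choose a small absolute constant $\eta>0$, and then let $T$ be a large constant multiple of $sN$. With probability at least $0.9$, these vectors satisfy (3.3) with $D=N$, and $T^{-1}\sum_i\xi_i\xi_i^T\succeq\frac34I$ [23, Theorem 4.6.1]. By (3.3), the last sum remains $\succeq\frac12I$ after any $\eta T$ terms are deleted.

Let $y^i$ solve (1.1) at $\xi_i$, and let $\bar y$ be the average of the $y^i$. Ignore coordinates with $\bar y_j=0$. Delete $i$ if $y^i_j>(s/\eta)\bar y_j$ for some $j$. At most $\eta T$ indices are deleted. Set

$$u_j=\frac1{T\bar y_j}\sum_{i\text{ kept}}y^i_j\,\xi_i .$$

The coefficients sum to at most $1$, and each is at most $1/a$, where $a=\lfloor\eta T/s\rfloor\ge N$. So $u_j$ is a convex combination of vectors $a^{-1}\sum_{i\in I}\xi_i$ with $|I|\le a$. By (3.3), $|u_j|\le C\sqrt{\ln2s}$.

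Let $\gamma$ be the largest value of $Q(x)/|x|$ among the nonzero vectors $\xi_i$ and $\pm u_j$. Take $\pi=B^T\lambda\in K$ with $g=W^T\lambda\le q$. Then $\pi\cdot\xi_i=g\cdot y^i$, and hence $g\cdot\bar y=0$. It follows that $\sum_j|g_j|\bar y_j\le2q\cdot\bar y\le2\gamma\sqrt N$. Therefore

$$\tfrac12|\pi|^2\le\frac1T\sum_{i\text{ kept}}(\pi\cdot\xi_i)^2=\sum_jg_j\bar y_j\,(\pi\cdot u_j)\le C\gamma^2\sqrt{N\ln2s}.$$

We have found a unit vector $x$ with $Q(x)\ge R/\rho$, where $\rho=C(N\ln2s)^{1/4}$. Repetition makes the failure probability exponentially small.

Now let $A$ be positive definite with trace $1$, and diagonal in the case of $\mathscr P_{\rm var}$. Every feasible law has $E\xi^TA\xi\le1$. Applying the first part to $Q(A^{-1/2}\,\cdot)$ therefore produces $x$ with $x^TAx=1$ and $Q(x)\ge V/\rho$.

We combine such vectors by the usual matrix exponential weights. Start with $\Sigma=0$. In each round, put

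$$D=\frac{\exp(\Sigma/2N)}{\operatorname{tr}\exp(\Sigma/2N)},\qquad A=\tfrac12(D+I/N),$$

find $x$ as above, and add $xx^T$ to $\Sigma$. For $\mathscr P_{\rm var}$, add only its diagonal. We have $|x|^2\le2N$ and $x^TDx\le2$. The Golden–Thompson inequality, with $\exp Y\preceq I+2Y$ for $0\preceq Y\preceq I$, shows that $\operatorname{tr}\exp(\Sigma/2N)$ grows by a factor at most $1+2/N$ per round. After $L=\lceil N\ln2N\rceil$ rounds, $\Sigma\preceq6L\,I$.

The uniform law on the $2L$ vectors $\pm x/\sqrt6$ thus satisfies the second moment constraints as inequalities. For $\mathscr P_{\rm cov}$, independent centered noise makes them equalities without lowering the expectation of $Q$. The expectation under the discrete law lies in $[V/(5\rho),V]$, and we return $5\rho$ times it. Since $I/(2N)\preceq A\preceq I$, rounding the matrices to polynomially many digits affects only the constants. ∎

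TABLE 1
*Approximation factors for (1.1)–(1.2) in randomized polynomial time*

| Information | Excluded | Hypothesis | Attained |
|---|---|---|---|
| Means and variances, or covariance | $N^{1/4}/\ln N$ | (H1) | $O((N\ln 2s)^{1/4})$ |
| Mean at the center of a cube | $N^{1/3}/\ln N$ | (H1) | $O(N^{1/2})$ |
| Mean at the center of a cube | $N^{2/5-\varepsilon}$ | (H2) | $O(N^{1/2})$ |

The programs used under (H1) have size $N^{O(k^3)}$, where $k$ can be taken arbitrarily small relative to $N$. On these programs the two entries in the first row differ by a power of $\ln N$. The programs used under (H2) have size at most $\exp(N^{1/(5h)})$. It remains open whether polynomial factors can be excluded assuming only P $\ne$ NP, and what the exact exponent is for the cube.

**References**

[1] Abboud, A., Rubinstein, A. and Williams, R. (2017). Distributed PCP Theorems for Hardness of Approximation in P. *Proc. 58th IEEE Sympos. Foundations of Computer Science*, 25–36.

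[2] Alon, N., Babai, L. and Itai, A. (1986). A Fast and Simple Randomized Parallel Algorithm for the Maximal Independent Set Problem. *J. Algorithms* **7** 567–583.

[3] Bellare, M. and Rogaway, P. (1995). The Complexity of Approximating a Nonlinear Program. *Math. Programming* **69** 429–441.

[4] Bertsimas, D., Doan, X. V., Natarajan, K. and Teo, C.-P. (2010). Models for Minimax Stochastic Linear Optimization Problems with Risk Aversion. *Math. Oper. Res.* **35** 580–602.

[5] Birge, J. R. and Wets, R. J-B. (1987). Computing Bounds for Stochastic Programming Problems by Means of a Generalized Moment Problem. *Math. Oper. Res.* **12** 149–162.

[6] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press, Oxford.

[7] Bourgain, J., Lindenstrauss, J. and Milman, V. (1989). Approximation of Zonoids by Zonotopes. *Acta Math.* **162** 73–141.

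[8] Brieden, A. (2002). Geometric Optimization Problems Likely Not Contained in APX. *Discrete Comput. Geom.* **28** 201–209.

[9] Brieden, A., Gritzmann, P., Kannan, R., Klee, V., Lovász, L. and Simonovits, M. (2001). Deterministic and Randomized Polynomial-Time Approximation of Radii. *Mathematika* **48** 63–105.

[10] Chen, J., Huang, X., Kanj, I. A. and Xia, G. (2006). Strong Computational Lower Bounds via Parameterized Complexity. *J. Comput. System Sci.* **72** 1346–1367.

[11] Delage, E. and Ye, Y. (2010). Distributionally Robust Optimization under Moment Uncertainty with Application to Data-Driven Problems. *Oper. Res.* **58** 595–612.

[12] Demanet, L. and Hand, P. (2014). Scaling Law for Recovering the Sparsest Element in a Subspace. *Inf. Inference* **3** 295–309.

[13] Dinur, I. and Manurangsi, P. (2018). ETH-Hardness of Approximating 2-CSPs and Directed Steiner Network. *Proc. 9th Innovations in Theoretical Computer Science Conf.*

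[14] Feige, U., Jain, K., Mahdian, M. and Mirrokni, V. (2007). Robust Combinatorial Optimization with Exponential Scenarios. *Proc. 12th Conf. Integer Programming and Combinatorial Optimization*, 439–453.

[15] Impagliazzo, R. and Paturi, R. (2001). On the Complexity of $k$-SAT. *J. Comput. System Sci.* **62** 367–375.

[16] Karthik C. S., Laekhanukit, B. and Manurangsi, P. (2019). On the Parameterized Complexity of Approximating Dominating Set. *J. ACM* **66**, Article 33.

[17] Kuhn, D., Shafiee, S. and Wiesemann, W. (2024). Distributionally Robust Optimization. arXiv:2411.02549.

[18] Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

[19] Lin, B. (2021). Constant Approximating $k$-Clique Is W[1]-Hard. *Proc. 53rd ACM Sympos. Theory of Computing*, 1749–1756.

[20] Maggioni, F. and Spinelli, A. (2027). A Survey on Bounding Techniques for Stochastic Optimization Problems. arXiv:2612.50172.

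[21] Sherali, H. D. and Adams, W. P. (1990). A Hierarchy of Relaxations between the Continuous and Convex Hull Representations for Zero-One Programming Problems. *SIAM J. Discrete Math.* **3** 411–430.

[22] Stein, E. M. (1961). On Limits of Sequences of Operators. *Ann. of Math.* **74** 140–170.

[23] Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press, Cambridge.
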